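# Random Two-Layer Spiking Networks are Stable for All Time if and only if the Leak Parameter is at Most $e^{-2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) are often run on one static input for many time steps, and the known noise stability bounds for random SNNs worsen with the number of steps. We ask whether a small input perturbation can leave an output spike train unchanged *forever*. For leaky integrate-and-fire networks with Gaussian weights, the answer is arithmetic. One layer has this property for every leak parameter $\beta<1$. Two layers have it, uniformly in the width, if and only if $\beta\le e^{-2}$, a constant that comes from the prime number theorem. We determine the two-layer sensitivity at every latency up to subpolynomial factors. At $\beta=e^{-2}$, its rate of decay determines the supremum of the real parts of the zeros of the Riemann zeta function. The same threshold decides whether all readouts of the network are spectrally simple. For deeper networks we give an explicit sufficient condition on $\beta$.

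## 1 Introduction

An SNN answers a static input with a time series of spikes. The length $T$ of this series, the *latency*, is chosen by the user. It is therefore important to know which guarantees survive when the network is left running.

Araya, Datres and Kutyniok (2025) studied random leaky integrate-and-fire (LIF) networks as Boolean functions. They show that flipping a fraction $\nu=O(n^{-1/2})$ of the $n$ input bits changes the label of an $L$-layer classifier with probability at most of order $T^4\nu^{2^{-2L-1}}\log^{3/2}n$. They work with $\beta=1$, remark that this assumption can be relaxed, and leave open whether the dependence on $T$ is intrinsic. Their proof controls more than the label: it shows that no output spike changes up to time $T$.

We ask whether this stronger conclusion can hold for $T=\infty$. Without leak it cannot, because the firing rate varies continuously with the input current. With leak the dynamics contracts, so one might expect it to hold for every $\beta<1$.

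That expectation is correct for one layer and wrong for two. Each first-layer neuron is periodic, and a fraction of roughly $\beta^Q$ have period above $Q$. At resolution $\beta^{Q/2}$, the current entering a second-layer neuron therefore repeats only after $\operatorname{lcm}(1,\dots,Q)\approx e^Q$ steps. Each of these steps is a new chance to graze the threshold. The outcome depends on whether $e^Q\beta^{Q/2}$ grows or decays.

**Contributions.**

- We find the probability that a two-layer spike train changes, for every $\beta\in(0,1)$ and every latency, up to subpolynomial factors. Stability for all time holds exactly when $\beta\le e^{-2}$ (Theorem 2).
- We show that a lower bound on this probability at $\beta=e^{-2}$ is equivalent to the Riemann hypothesis (Corollary 1).
- We show that all readouts are spectrally simple exactly when $\beta\le e^{-2}$, whereas the spike-count readout is stable for every $\beta<1$ (Corollary 2 and Proposition 1).
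- We obtain the exact order for one layer, and latency-free bounds at every depth for small $\beta$ (Theorems 1 and 3).

### 1.1 Related works

**Noise stability of random networks.** The closest work is Araya et al. (2025), whose model and notion of spectral simplicity we adopt. Jonasson, Steif and Zetterqvist (2023) treat random sign networks, which have no time variable. Nguyen et al. (2025) show that a neuron with constant current has $O(T^2)$ spike patterns. Our Lemma 1 is a version of their count for time-varying currents.

**Long-time dynamics.** Mode locking of one neuron under constant current is classical (Nagumo and Sato, 1972; Hata, 1982; Laurent and Nogueira, 2018), and the interval lengths in Lemma 2 are known. Nogueira, Pires and Rosales (2018) prove asymptotic periodicity for almost every translate of a piecewise affine contraction. The distance from an orbit to the threshold governs stability in Cessac (2008) and in Jahnke, Memmesheimer and Timme (2008). We need estimates on this distance that are uniform in the width. To our knowledge, the resulting transition has not been observed before.

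**Methods.** Our lower bound is a transversality argument in the spirit of Solomyak (1995). The new difficulty is that the potential depends discontinuously on the whole spike history. We also use the rotation argument of Kindler and O'Donnell (2012). Hayou (2023) discusses an unrelated link between neural networks and the Riemann hypothesis, through the Nyman–Beurling criterion.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and
$$\lambda=\log(1/\beta),\qquad \Lambda_Q=\operatorname{lcm}(1,\dots,Q)=e^{\psi(Q)},\qquad Q_\nu=\Big\lfloor\frac{\log(1/\nu)}{2\lambda}\Big\rfloor .$$
Thus $\psi$ is Chebyshev's function and $\beta^{Q_\nu}\asymp\sqrt\nu$. The letter $p$ denotes a prime, and $\Theta\in[\frac12,1]$ is the supremum of the real parts of the zeros of the zeta function. Constants $c,C,\nu_0>0$ and asymptotic notation may depend on $\beta,\theta,L$, but never on $n$ or $T$.

## 2 The Discrete-Time LIF Model

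**Definition 1 (signed LIF network).** Fix $\beta\in(0,1)$ and $\theta>0$. On the static input $x\in\{-1,1\}^n$, set $s^{(0)}_t=x$. For $l\in[L]$ and $t\ge1$, let
$$u^{(l)}_t=\beta u^{(l)}_{t-1}+W^{(l)}s^{(l-1)}_t-\tfrac\theta2\big(s^{(l)}_{t-1}+1\big),\qquad s^{(l)}_t=\operatorname{sign}\big(u^{(l)}_t-\theta\big),$$
where $u^{(l)}_0=0$, $s^{(l)}_0=-1$ and $\operatorname{sign}(0)=1$.

**Assumptions.** Hidden layers have width $n$, the output layer has width $n_L$, and the weights are independent $\mathcal N(0,1/n)$ variables.

## 3 Noise sensitivity of spike trains

**Definition 2 (stability for all time).** For inputs $x,y$ at Hamming distance $\nu n\ge1$ and for $T\in\mathbb N\cup\{\infty\}$, let
$$\Delta_L(n,\nu,T)=\mathbb P_W\big[s^{(L)}_{t,1}(x)\ne s^{(L)}_{t,1}(y)\text{ for some }t\le T\big].$$
By symmetry this depends on $x,y$ only through $n$ and $\nu$. Networks of depth $L$ are *stable for all time* if
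$$\lim_{\varepsilon\to0}\ \sup_{n,\ \nu\le\varepsilon}\Delta_L(n,\nu,\infty)=0 .$$

**Readouts and spectral concentration.** A *readout* is a Boolean function $f(x)=h\big((s^{(L)}_t(x))_{t\le T}\big)\in\{-1,1\}$, where $h$ may depend on the weights. Its expected Fourier–Walsh weight above degree $D$ is
$$\mathbf W^{>D}(f)=\mathbb E_W\sum_{|S|>D}\hat f(S)^2 .$$
Spectral simplicity means that this quantity is small for some $D=o(n)$.

## 4 Stability of SNNs for all time

**Single neuron.** One leaky neuron pays only a logarithmic price for an infinite horizon.

**Theorem 1.** *For every $\beta\in(0,1)$ and $\nu\le\nu_0$, we have $\Delta_1(n,\nu,\infty)\asymp\sqrt\nu\,\log^2(1/\nu)$.*

The proof is in Appendix C.1.

**Two layers.** Our main result is stated in terms of
$$H(\nu,T)=\min\Big\{T\nu^{1/4},\ \min_{1\le Q\le Q_\nu}\Lambda_Q\,\beta^{Q/2}\Big\}.$$

**Theorem 2.** *For every $\beta\in(0,1)$, $\theta>0$, $\nu\le\nu_0$ and all $n,T$,*
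$$e^{-C\sqrt{\log(1/\nu)}}\,H(\nu,T)\ \le\ \Delta_2(n,\nu,T)\ \le\ C\log^5(1/\nu)\,H(\nu,T).\tag{1}$$
*Two-layer networks are stable for all time if and only if $\beta\le e^{-2}$. More precisely:*

1. *If $\beta<e^{-2}$, then $\Delta_2(n,\nu,\infty)=\nu^{\frac14-\frac1{2\lambda}+o(1)}$ as $\nu\to0$.*
2. *If $\beta=e^{-2}$, then $\Delta_2(n,\nu,\infty)\to0$ as $\nu\to0$, more slowly than any power of $\nu$.*
3. *If $\beta>e^{-2}$, then $\Delta_2(n,\nu,T)\ge c$ whenever $T\ge\nu^{-1/4}\log(1/\nu)$.*

*Proof sketch.* The silent first-layer neurons supply an independent Gaussian bias. For the upper bound, we treat periods above $Q$ as an error of size about $\beta^{Q/2}$. We then remove the biases that bring the potential this close to the threshold in one of the $\Lambda_Q$ residue classes of time.

For the lower bound, we use the neurons of one fixed period to confine the output spikes to a sparse progression. The accumulated resets then lie in a thin Cantor set. This makes the history before a typical near-threshold time rigid enough for a second moment argument. Appendices C.2 and C.3 give the full proof. ∎

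**Corollary 1.** *Let $\beta=e^{-2}$, and let $\pi_n=\Delta_2(n,1/n,\infty)$ be the probability that one flipped bit ever changes the output train. Then*
$$\limsup_{n\to\infty}\frac{\log\log(1/\pi_n)}{\log\log n}=\Theta .$$
*Hence the Riemann hypothesis holds if and only if, for each $\varepsilon>0$, we have $\pi_n\ge\exp(-(\log n)^{1/2+\varepsilon})$ for all large $n$.*

**Corollary 2.** *Let $L=2$.*

1. *If $\beta\le e^{-2}$, every readout satisfies $\mathbf W^{>D}(f)\le n_2\,\varepsilon(D)$, where $\varepsilon(D)\to0$ as $D\to\infty$ and does not depend on $n,T,h$. For $\beta<e^{-2}$ one can take $\varepsilon(D)=D^{-\frac14+\frac1{2\lambda}+o(1)}$.*
2. *If $\beta>e^{-2}$, $n$ is large and $n^{1/4}\log n\le T<\infty$, there is a deterministic set $A\subseteq[T]$ such that $f=\prod_{t\in A}s^{(2)}_{t,1}$ has $\mathbf W^{>cn}(f)\ge c$.*

The usual spike-count classifier does not see the transition.

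**Proposition 1.** *Let $L=2$, and let $f$ return the output neuron with the most spikes up to time $T<\infty$, with ties going to the least index. For every $\beta\in(0,1)$ and $\nu\le\nu_0$,*
$$\mathbb P_W[f(x)\ne f(y)]\le Cn_2^2\,\nu^{1/4}\log^{3/2}(1/\nu).$$

These three statements are proved in Appendix C.4.

**Remarks.** At depth two, the earlier bound has order $T^4\nu^{1/32}$ up to logarithms. For leaky networks with static input, (1) shows that the true order for spike trains is $T\nu^{1/4}$, up to subpolynomial factors, until it saturates. The critical value does not depend on $\theta$.

Stability at $\beta=e^{-2}$ is unconditional, and uses the fact that $\psi(Q)$ sometimes falls far below $Q$. A recent preprint (OpenAI, 2026) announces $\Theta\le7/8$, which would give $\pi_n\ge\exp(-(\log n)^{7/8+o(1)})$. We do not use it.

**Many layers.** Every depth is stable for all time once $\beta$ is small enough.

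**Theorem 3.** *If $\log(1/\beta)>2^{L+1}-2L-2$, then $\Delta_L(n,\nu,\infty)\le C\nu^c$.*

The proof is in Appendix C.5. For $L=1,2$ the condition cannot be weakened. For $L\ge3$ we prove only that it is sufficient.

## 5 Conclusion

Contraction within each neuron does not make the spike trains of a wide network stable over long times. With two layers, stability is decided by a competition between the rarity of long periods and the growth of their least common multiple. Our results are asymptotic, and we have not estimated the widths at which the transition becomes visible in simulations.

**Future directions.**

- Find the critical leak for $L\ge3$. Ignoring the memory of intermediate neurons suggests $\exp(-2^{L-1})$, but we have no proof.
- Determine whether the same transition occurs with reset to zero, or after training.

## References

- E. Araya, M. Datres, G. Kutyniok. Random spiking neural networks are stable and spectrally simple. arXiv:2511.00904, 2025.
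- B. Cessac. A discrete time neural network model with spiking neurons. *J. Math. Biol.*, 2008.
- M. Hata. Dynamics of Caianiello's equation. *J. Math. Kyoto Univ.* 22, 1982.
- S. Hayou. On the connection between Riemann hypothesis and a special class of neural networks. arXiv:2309.09171, 2023.
- A. E. Ingham. *The Distribution of Prime Numbers*. Cambridge, 1932.
- S. Jahnke, R.-M. Memmesheimer, M. Timme. Stable irregular dynamics in complex neural networks. *Phys. Rev. Lett.* 100, 2008.
- J. Jonasson, J. E. Steif, O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.
- G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.
- M. Laurent, A. Nogueira. Rotation number of contracted rotations. *J. Mod. Dyn.*, 2018.
- H. L. Montgomery, R. C. Vaughan. *Multiplicative Number Theory I*. Cambridge, 2007.
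- J. Nagumo, S. Sato. On a response characteristic of a mathematical neuron model. *Kybernetik* 10, 1972.
- D. A. Nguyen, E. Araya, A. Fono, G. Kutyniok. Time to spike? Understanding the representational power of spiking neural networks in discrete time. *ICML*, 2025.
- A. Nogueira, B. Pires, R. A. Rosales. Topological dynamics of piecewise λ-affine maps. *Ergodic Theory Dynam. Systems*, 2018.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- OpenAI. The quasi-Riemann hypothesis: a zero-free half-plane $\Re s>7/8$. Preprint, 2026.
- B. Solomyak. On the random series $\sum\pm\lambda^n$ (an Erdős problem). *Ann. of Math.* 142, 1995.

## Appendix A. Known results

Besides Chernoff bounds, we use the following facts.

**(A1)** We have $\psi(Q)\sim Q$ and $\prod_{p\le Q}p=\Lambda_Qe^{-O(\sqrt Q)}$.

**(A2)** For each $\varepsilon>0$, we have $|\psi(Q)-Q|=O_\varepsilon(Q^{\Theta+\varepsilon})$ (Ingham, 1932, Theorem 30). Moreover, $Q-\psi(Q)\ge Q^{\Theta-\varepsilon}$ for infinitely many integers $Q$ (Montgomery and Vaughan, 2007, Theorem 15.2).

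**(A3)** Let $f$ be Boolean, $x$ uniform and $D\ge2$. Then $\sum_{|S|>D}\hat f(S)^2$ is at most four times the probability that $f(x)$ changes when the bits are flipped independently with probability $1/D$. Also, $\sum_S|S|\hat f(S)^2=\sum_i\mathbb P[\text{flipping bit }i\text{ changes }f(x)]$ (O'Donnell, 2014, Chapters 2 and 3).

**(A4)** The expected maximum modulus of $N$ centered Gaussians of variance at most $v$ is at most $\sqrt{2v\log(2N)}$.

## Appendix B. Technical lemmas

We divide all potentials and weights by $\theta$, so that the threshold is $1$, and we write $\sigma_t=(s_t+1)/2$. A neuron receiving currents $(I_t)$ satisfies $\sigma_t=\mathbf 1[u_t\ge1]$ and
$$u_t=V_t-R_t,\qquad V_t=\sum_{i=1}^t\beta^{t-i}I_i,\qquad R_t=\sum_{i=1}^{t-1}\beta^{t-1-i}\sigma_i .$$
A neuron is *silent* if it never spikes.

**Lemma 1 (monotonicity).** *The counts $N_t=\sum_{i\le t}\sigma_i$ are nondecreasing functions of the currents. For currents $I_t+b$, the line of biases $b$ splits into at most $1+k(k+1)/2$ intervals on which $(\sigma_1,\dots,\sigma_k)$ is constant. The set $\{b:|u_k-1|\le\eta\}$ has measure at most $2k^2\eta$.*

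*Proof.* Let $I'\ge I$ and $D_t=N'_t-N_t$, and suppose that $D_i\ge0$ for $i<t$. If $D_{t-1}\ge1$, then $D_t\ge0$. If $D_{t-1}=0$, summation by parts gives
$$R'_t-R_t=-(1-\beta)\sum_{i\le t-2}\beta^{t-2-i}D_i\le0 .$$
So $u'_t\ge u_t$, and again $D_t\ge0$.

As $b$ increases, $\sum_{t\le k}N_t$ increases whenever the pattern changes, which bounds the number of intervals. Finally, $u_k$ is affine with slope at least $1$ on each of the at most $k^2$ intervals where $(\sigma_1,\dots,\sigma_{k-1})$ is constant. ∎

**Lemma 2 (constant current).** *Let $I_t=a$. The train is constant if $a\le1-\beta$ or $a\ge2-\beta$. Up to a null set, $(1-\beta,2-\beta)$ is a disjoint union of intervals $\mathcal I_{r/q}$, indexed by the reduced fractions in $(0,1)$, with the following properties.*

1. *The length of $\mathcal I_{r/q}$ is $(1-\beta)^2\beta^{q-2}/(1-\beta^q)$.*
2. *For $a\in\mathcal I_{r/q}$, the train is $q$-periodic from $t=1$, with $r$ spikes per period.*
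3. *If $p>81$ and $t\not\equiv t'\pmod p$, there is an $r$ such that, for all $a\in\mathcal I_{r/p}$, the periodically extended train satisfies*
$$\Big|\sum_{h\ge0}\beta^h(\sigma_{t-h}-\sigma_{t'-h})\Big|\ge(1-\beta)\beta^{\sqrt p}.$$

*Proof.* The two constant cases follow by induction on $t$.

*Periodic orbits.* Identify $\mathbb Z/q$ with $\{0,\dots,q-1\}$, and set
$$\omega(\phi)=\mathbf 1[\phi\ge q-r],\qquad v(\phi)=\frac a{1-\beta}-\sum_{i\ge1}\beta^{i-1}\omega(\phi-ir).$$
Then $v(\phi+r)=\beta v(\phi)+a-\omega(\phi)$. The differences $D(\phi)=v(\phi)-v(\phi-1)$ satisfy
$$D(\phi+r)=\beta D(\phi)+\mathbf 1[\phi=0]-\mathbf 1[\phi=q-r].$$
Solving around the cycle gives
$$D(jr)=\frac{(1-\beta)\beta^{j-1}}{1-\beta^q},\qquad1\le j\le q-1.\tag{2}$$
In particular $v(0)<\dots<v(q-1)$. Put $v_-=v(q-r-1)$ and $v_+=v(q-r)$, and define $\mathcal I_{r/q}=\{a:v_-<1\le v_+\}$. By (2), this interval has the stated length. On it, the points $v(\phi)$ form an orbit of the update map $F(u)=\beta u+a-\mathbf 1[u\ge1]$.

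*No transient.* Call $[v(jr-1),v(jr)]$ the $j$-th gap. For $j<q-1$, it lies on one side of the threshold, and $F$ maps it affinely onto the next gap. The last gap is $[v_-,v_+]$.

If $u\in[v_-,1)$, then $F(u)\ge v(q-1)\ge1$, and $F^2(u)=v(r-1)+\beta^2(u-v_-)$ lies in the first gap. So $u$ and $v_-$ emit the same next $q$ symbols, and $F^q(u)=v_-+\beta^q(u-v_-)\in[v_-,1)$. Hence they emit the same train. Symmetrically, every $u\in[1,v_+]$ emits the train of $v_+$.

Thus every point of $[v(0),v(q-1)]$ emits a train of the form $\omega(\phi+rt)$, and so does its image under $F$. Now $u_1=a=F(0)=F(1/\beta)$. If $a>v(q-1)=\beta v_-+a$, then $0\in[v_-,1)$. If $a<v(0)=\beta v_++a-1$, then $1/\beta\in[1,v_+]$. This proves part 2 in all cases.

The intervals are disjoint and lie in $(1-\beta,2-\beta)$, because the firing rates are distinct. Their lengths sum to $1$, by the identity $\sum_{q\ge1}\varphi(q)\beta^q/(1-\beta^q)=\beta/(1-\beta)^2$ for Euler's function.

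*Separation.* Let $\|\cdot\|$ denote distance to $p\mathbb Z$. We first find $r\in[\sqrt p,p/2)$ with $\|r(t-t')\|\ge r$. Choose $0<r_0<p/2$ with $\|r_0(t-t')\|=(p-1)/2$. If $r_0\ge\sqrt p$, take $r=r_0$. Otherwise take $r=ir_0$, where $i$ is the least odd integer with $ir_0\ge\sqrt p$. Then $i\le r\le3\sqrt p$, and $\|r(t-t')\|=(p-i)/2\ge3\sqrt p$.

The quantity in part 3 now equals $v(\phi_2)-v(\phi_1)$ for two phases with $\phi_2-\phi_1\ge r$. The interval $(\phi_1,\phi_2]$ contains an integer $jr$ with $1\le j\le\sqrt p$, and (2) gives the bound. ∎

Call a sequence *$M$-settled* if its terms at $t$ and $t+M$ agree for all $t>M$. For a fixed array $s$ of $n$ presynaptic trains and a set $J\subseteq[n]$, put
$$\Gamma_s(J)=\mathbb E_w\sup_t\Big|\sum_{i\in J}w_is_{t,i}\Big|.$$
This is subadditive over disjoint sets. By (A4),
$$\Gamma_s(J)\le C\sqrt{|J|\log(4M)/n}\quad\text{if all trains in $J$ are $M$-settled.}\tag{3}$$

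**Lemma 3 (nearly periodic current).** *Let $s,s'$ be fixed arrays. Suppose that their trains outside $J$ coincide and are $M$-settled, and that at least $\kappa n$ of these are silent. Let $k\ge1$. Except with probability*
$$C_\kappa Mk^3\big(\Gamma_s(J)+\Gamma_{s'}(J)+(k+\log M)\beta^k\big),$$
*a random neuron emits the same train under $s$ and $s'$, and this train is $(2k+2)\Lambda_{k+1}M$-settled.*

*Proof.* Write the current from outside $J$ as $b+P_t$, where $b$ comes from the silent coordinates. Let $\eta$ be the supremum of the modulus of the current from $J$, over time and over both arrays. The Gaussian $b$ is independent of $(P,\eta)$, has density at most $C_\kappa$, and satisfies $\mathbb P[|b|>k]\le C\beta^k$.

Condition on $(P,\eta)$, and put $B=(\|P\|_\infty+k+1)/(1-\beta)$. For $|b|\le k$, the potentials $u_t$ driven by $b+P_t$ lie in $[-B,B]$.

For $t>k$, define $k+1$ *reference values*. They are the potentials at time $t$ obtained by restarting the neuron from $u_{t-k}=-B$, or from $u_{t-j}=1$ for some $j\in[k]$. We claim that
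$$0\le u_t-v\le2B\beta^k\quad\text{for some reference value }v.\tag{4}$$
To see this, lower $u_{t-k}$ continuously. Stop when it reaches $-B$, or when the potential at some spike time in $[t-k,t-1]$ reaches $1$. No spike in that window has changed, so $u_t$ has dropped by at most $2B\beta^k$. This proves (4).

As functions of $b$, the reference values depend only on $(P_{t-k+1},\dots,P_t)$, and there are at most $2M$ such windows. Lemma 1 applies to each reference value, since a restart can be absorbed into the first current.

Put $\eta'=\eta/(1-\beta)+4B\beta^k$. Discard every $b$ for which a reference value, or one of $u_1,\dots,u_k$, is within $\eta'$ of $1$. The discarded set has measure at most $CMk^3\eta'$. Since $\mathbb EB\le C(k+\log M)$, this accounts for the stated probability. For the remaining $b$,
$$|u_t-1|>\frac\eta{1-\beta}+2B\beta^k\qquad\text{for all }t.\tag{5}$$
By induction on $t$, adding the current from $J$ changes no spike.

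The $k+2$ times $(k+1+i)M$, $0\le i\le k+1$, have the same window. By (4), two of their potentials differ by at most $2B\beta^k$. By (5), the trains starting from these two times coincide. So from time $(2k+2)M$ onward the train has a period $rM$ with $r\le k+1$. ∎

## Appendix C. Proofs of the main results

Throughout, $a$ and $a'$ are the currents of a first-layer neuron under $x$ and $y$. They are centered Gaussians with variance $\theta^{-2}$ and correlation $1-2\nu$. By Lemma 2,
$$\mathbb P[\text{the period equals }q]\le Cq\beta^q.\tag{6}$$
We also use $n\ge1/\nu$ repeatedly.

### C.1 Proof of Theorem 1

Put $Q=Q_\nu$. Mark the points $1-\beta$ and $2-\beta$, the endpoints of the intervals $\mathcal I_{r/q}$ with $q\le Q$, and the points where the first $Q$ symbols of the train change. By Lemma 1 there are $O(Q^2)$ marks. Each lies between $a$ and $a'$ with probability $O(\sqrt\nu)$. If none does, and $a$ has period at most $Q$, then the trains agree. With (6), this gives the upper bound.

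Conversely, each $\mathcal I_{r/q}$ with $q\le Q$ has length at least $c\sqrt\nu$. Hence $\mathbb P[a\in\mathcal I_{r/q},\ a'\notin\mathcal I_{r/q}]\ge c\sqrt\nu$. These events are disjoint, and there are at least $cQ^2$ of them. ∎

### C.2 Proof of Theorem 2: upper bound

Fix $1\le Q\le Q_\nu$. Let $J$ consist of the first-layer neurons whose two trains differ or have period above $Q$. By Theorem 1 and (6), $\mathbb E|J|\le CnQ^2\beta^Q$.

For either input, split $J$ into the neurons of period at most $Q$, which are $\Lambda_Q$-settled, and one class for each period $q>Q$. By (3), (6) and Jensen's inequality,
$$\mathbb E\,\Gamma(J)\le CQ^{3/2}\beta^{Q/2}.\tag{7}$$
At least $cn$ neurons are silent under both inputs, except with probability $e^{-cn}\le C\nu$. Lemma 3 with $M=\Lambda_Q$ and $k=Q$ now gives
$$\Delta_2(n,\nu,\infty)\le CQ^5\Lambda_Q\beta^{Q/2}\qquad(1\le Q\le Q_\nu).\tag{8}$$

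For the term $T\nu^{1/4}$, we may assume $T\le1/\nu$. Take $k=Q=Q_\nu$, and replace the trains outside $J$ by $-1$ after time $T$. They become $T$-settled, and nothing changes up to time $T$. Lemma 3 with $M=T$ gives $\Delta_2(n,\nu,T)\le CQ_\nu^5T\nu^{1/4}$. This proves the upper bound in (1). ∎

### C.3 Proof of Theorem 2: lower bound and the three regimes

Let $m$ be a large prime, to be fixed in Step 3. Until then, constants do not depend on $m$ unless a subscript says so. We choose $\nu_0$ last. Put
$$\gamma=\beta^m\le\tfrac14,\qquad k=\big\lceil\sqrt{\log(1/\nu)}\big\rceil,\qquad\Pi=\prod_{81<p\le Q_\nu}p,\qquad\delta=\frac{c_0\nu^{1/4}}{Q_\nu},$$
where $c_0$ is a small constant. For small $\nu$,
$$2\gamma^{k^2+1}\le\nu,\qquad3\nu\le\delta,\qquad3\delta\le\gamma^k,\qquad2m(4k^2+1)\le\Pi\le\nu^{-C}.$$
For the output neuron, let $Z_t=V_t(y)-V_t(x)$.

**Step 1: A typical first layer.** With probability at least $1/2$, all of the following hold.

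- **(F1)** For each $p\le Q_\nu$ and $0<r<p$, at least $cn\beta^p$ neurons have $a\in\mathcal I_{r/p}$.
- **(F2)** For each $q$, at most $Cn\beta^{q/2}$ neurons have period $q$ under $x$.
- **(F3)** The set $G_0$ of neurons that are silent under both inputs has size at least $cn$. For some $\phi\in[m]$, the set $G_1$ of neurons with train $\mathbf 1[t\equiv\phi\bmod m]$ under both inputs has size at least $c_mn$.
- **(F4)** For all $t\le\Pi$, the variance of $Z_t$ given the first layer is at least $c\sqrt\nu/Q_\nu^2$.

Property (F1) follows from Chernoff bounds, since $n\beta^p\ge\nu^{-1/2}$. Property (F2) holds with probability at least $0.9$, by (6) and Markov's inequality. For (F3), Lemmas 1 and 2 give a subinterval of $\mathcal I_{1/m}$, of positive length, on which the train does not depend on the current. Both $a$ and $a'$ fall in it with probability at least $c_m$, and Chernoff bounds apply.

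For (F4), let $R(a)$ be the value of $R_{t+1}$ under the constant current $a$. It vanishes for $a\le0$ and is at least $1$ for $a\ge2$. Let $\chi=\arccos(1-2\nu)\asymp\sqrt\nu$ and $a_i=a\cos(i\chi)+\tilde a\sin(i\chi)$, where $\tilde a$ is an independent copy of $a$. Each pair $(a_i,a_{i+1})$ has the law of $(a,a')$. If $i\chi\in[\pi/4,\pi/2]$, then $\mathbb E|R(a_i)-R(a_0)|\ge c$. The triangle inequality therefore gives $\mathbb E|R(a)-R(a')|\ge c\sqrt\nu$. By Cauchy–Schwarz and Theorem 1,
$$\mathbb E\big(R(a)-R(a')\big)^2\ge\frac{c\nu}{\Delta_1(n,\nu,\infty)}\ge\frac{c\sqrt\nu}{Q_\nu^2}.$$
The variance in (F4) is $4\theta^{-2}$ times an average of $n$ independent copies of this bounded square. A Chernoff bound and a union bound over $t\le\Pi$ prove (F4).

From now on, fix such a first layer.

**Step 2: Separation of times.** Extend the first-layer trains under $x$ periodically to $t\in\mathbb Z$. Let $g$ be the vector of output weights outside $G_0\cup G_1$, rescaled to be standard Gaussian. Let $I^\circ_t$ be the current that these weights carry under $x$, and define
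$$U_t=\beta\sum_{h\ge0}\beta^hI^\circ_{t-h},\qquad t_j=\phi+jm,\qquad X_j=U_{t_j}=\langle g,z_j\rangle .$$
Here $\|z_j\|\le C_1$ for a constant $C_1\ge1$. By (F2) and (3), there is a constant $C_0$ such that $\Omega=\{g:\sup_t|U_t|\le C_0\}$ has probability at least $0.9$.

Let $p(i)$ be the least prime above $81$ that does not divide $im$. If $0<im<\Pi$, then $p(i)\le Q_\nu$. In that case (F1) and part 3 of Lemma 2 give
$$\|z_j-z_{j-i}\|\ge c\,\beta^{p/2+\sqrt p},\qquad p=p(i).\tag{9}$$
If $p(i)=p$, then $i$ is divisible by every prime in $(81,p)$ other than $m$. By (A1), for every $M\ge1$,
$$\#\{i\in[M]:p(i)=p\}\le Me^{C\sqrt p}/\Lambda_p.\tag{10}$$

**Step 3: Regular indices.** Define
$$\mathcal C=\Big\{\sum_{i\ge1}\epsilon_i\gamma^i:\epsilon_i\in\{0,1\}\Big\}\subset[0,2\gamma],\qquad\mathcal D=\mathcal C-\mathcal C .$$
Fix $j$. For $i\ge1$, put
$$Y_i=X_{j-i}-X_j,\qquad\ell_i=\#\{h\ge1:\operatorname{dist}(Y_i,\mathcal D)\le8\gamma^h\}.$$
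Call $j$ *regular* for $g$ if
$$\max_{i\le2l^2}\ell_i<l\quad\text{and}\quad\sum_{i\le2l^2}\ell_i\le l^2\qquad\text{for all }l\in[k].\tag{11}$$
We claim that, for large $m$, each $j$ is regular with probability at least $0.9$.

Let $B_h$ be the closed $10\gamma^h$-neighborhood of $\mathcal D$. It has measure at most $C(3\gamma)^h$. Put $\varepsilon=\min\{1,1/(2\lambda)\}$ and $\varrho=(3\gamma)^\varepsilon$. For $i\le2k^2$, (9) and the inequality $\min\{1,z\}\le z^\varepsilon$ give
$$\mathbb P[Y_i\in B_h]\le\min\{1,\,C(3\gamma)^h\beta^{-p(i)}\}\le C\varrho^he^{p(i)/2}.$$
Let $f_h(M)$ be the fraction of $i\in[M]$ with $Y_i\in B_h$. By (10) and (A1),
$$\mathbb Ef_h(M)\le C\varrho^h\qquad(M\le2k^2).\tag{12}$$
So the first condition in (11) fails with probability at most $C\sum_ll^2\varrho^l$.

For the second condition, consider the part of $U$ contributed by periods above $10mh$. By (F2) and (3), its supremum norm has mean at most $C\gamma^{2h}$. Except with probability $C\gamma$, this norm is at most $\gamma^h$ for every $h$. On that event, $\ell_i\ge h$ implies that $Y_{i'}\in B_h$ for all $i'\equiv i\pmod{\Lambda_{10mh}}$. Hence, for $M\le2k^2$,
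$$\#\{i\le M:\ell_i\ge h\}\le2Mf_h(M'),\qquad M'=\min\big\{2^{\lceil\log_2M\rceil},\ \Lambda_{10mh},\ 2k^2\big\}.$$
If $\sum_{i\le M}\ell_i>M/2$, then the left side exceeds $2^{-h-1}M$ for some $h$. For each $h$ there are at most $Cmh$ possible values of $M'$. By (12) and Markov's inequality, the second condition fails with probability at most $C\gamma+C\sum_hmh(2\varrho)^h$.

Both failure bounds tend to $0$ as $m\to\infty$, which proves the claim. Fix $m$ accordingly, and let constants depend on it from now on. The set $\Omega_j=\{g\in\Omega:j\text{ is regular}\}$ has probability at least $0.8$.

**Step 4: Confining the spikes.** Let $I_t$ be the total output current under $x$, and let $\bar V_t=\sum_{h\ge0}\beta^hI_{t-h}$. Then $V_t=\bar V_t-\beta^t\bar V_0$. Summing the contributions of $G_0$ and $G_1$ gives
$$\beta(\bar V_t-1)=b+U_t-K\big(1-\beta^{(t-\phi)\bmod m}\big).$$
Here $(b,K)$ is a fixed invertible affine function of the total weights on $G_0$ and $G_1$. By (F3), it is a Gaussian pair whose covariance is bounded above and below. It is independent of $g$, while $Z_t$ is a linear function of $g$.

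Let $K_0=(2C_0+2)/(1-\beta)$. The event $K\in[K_0,K_0+1]$ has probability at least $c$, and we condition on such a value of $K$. The density of $b$ then lies between $c$ and $C$ on $|b|\le C_0+1$.

Call $(g,b)$ *admissible* if $g\in\Omega$ and $|b|\le C_0+1$. For such a pair, $|\bar V_0|\le C$, and $\bar V_t\le0$ whenever $t\not\equiv\phi\pmod m$. So after a bounded time, spikes occur only at the times $t_j$. Write $\tau_j=\sigma_{t_j}$, with $\tau_j=0$ for $j<0$. Then
$$\beta(u_{t_j}-1)=b+X_j-\rho_j+e_j,\qquad\rho_j=\sum_{i\ge1}\gamma^i\tau_{j-i}\in\mathcal C,\tag{13}$$
where $|e_j|\le C\gamma^j$. In particular, $|e_j|\le\nu$ for $j\ge2k^2$. From now on we take $j>4k^2$.

**Step 5: Rigidity of the history.** Let $(g,b)$ and $(g',b')$ be admissible, with $g\in\Omega_j$ and $b+X_j\in\mathcal C$. We claim that, for $l\in[k]$,
$$\sup_i|b+X_i-b'-X'_i|\le2\gamma^l\quad\Longrightarrow\quad|\rho_j-\rho'_j|\le2\gamma^{l^2+1}.\tag{14}$$

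By (11), the sets $\{i,\dots,i+\ell_i-1\}$ with $i\le2l^2$ cover at most $l^2$ integers. Choose an uncovered integer $i_0\in[l^2,2l^2]$. Then $i+\ell_i\le i_0$ for all $i\le i_0$.

We show that $\tau_{j-i}=\tau'_{j-i}$ for $i=i_0,i_0-1,\dots,1$ in turn. At stage $i$, the preceding $\ell_i$ symbols are already known to agree, so $|\rho_{j-i}-\rho'_{j-i}|\le2\gamma^{\ell_i+1}$. Since $\rho_{j-i}-(b+X_j)\in\mathcal D$,
$$|b+X_{j-i}-\rho_{j-i}|\ge\operatorname{dist}(Y_i,\mathcal D)>8\gamma^{\ell_i+1}.$$
The primed version of $b+X_{j-i}-\rho_{j-i}$ differs from it by at most $2\gamma^l+2\gamma^{\ell_i+1}\le4\gamma^{\ell_i+1}$. So the two have the same sign, and both exceed $4\gamma^k>\nu$ in modulus. By (13), the symbols agree.

Thus $\rho_j$ and $\rho'_j$ share their first $l^2$ digits, which proves (14).

**Step 6: One near-threshold time.** Let $g\in\Omega_j$. For $|v|\le1$, let $F(v)$ be the value of $\rho_j$ when $b=v-X_j$. Put $v_0=0$ and $v_l=F(v_{l-1})\in\mathcal C$. We have $|v_1-v_0|\le2\gamma$, and (14) gives inductively
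$$|v_{l+1}-v_l|\le2\gamma^{l^2+1}\le2\gamma^{l+1}\qquad(l\in[k]).$$
So $v^*_j(g):=v_k$ satisfies $|F(v_j^*)-v_j^*|\le\nu$. Moreover, for $g,g'\in\Omega_j$ and $l\in[k]$,
$$2C_1\|g-g'\|\le\gamma^l\quad\Longrightarrow\quad|v^*_j(g)-v^*_j(g')|\le2\gamma^{l^2+1}.\tag{15}$$
Indeed, suppose that two corresponding iterates differ by at most $2\gamma^{l^2+1}\le\gamma^l$. Then the hypothesis of (14) holds, so the next iterates obey the same bound.

Put $b_j(g)=v_j^*(g)-X_j$, and define
$$\mathcal A_j=\big\{g\in\Omega_j,\quad Z_{t_j}\ge4\delta/\beta,\quad2\delta\le b_j(g)-b\le3\delta\big\}.$$
On $\mathcal A_j$, (14) with $l=k$ gives $|\rho_j-v_j^*|\le2\nu$. By (13), under the input $x$,
$$-4\delta\le\beta(u_{t_j}-1)\le-\delta .$$
So the neuron does not spike at $t_j$ under $x$. If the two trains agree before $t_j$, the potential under $y$ is $u_{t_j}+Z_{t_j}\ge1$. Therefore **on $\mathcal A_j$ the trains differ by time $t_j$**.

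If $t_j\le\Pi$ and $c_0$ is small, (F4) gives $\mathbb P[Z_{t_j}\ge4\delta/\beta]\ge0.4$. Since $\mathbb P[\Omega_j]\ge0.8$, integrating over $b$ gives
$$c\delta\le\mathbb P[\mathcal A_j]\le C\delta.\tag{16}$$

**Step 7: Two near-threshold times.** Let $0<|j-j'|m<\Pi$, and put $p=p(|j-j'|)$ and $d=\|z_j-z_{j'}\|$. Write $g=g^\perp+\xi(z_j-z_{j'})/d$, with $g^\perp$ orthogonal to $z_j-z_{j'}$. Then $\xi$ is standard Gaussian and $X_j-X_{j'}=d\xi$.

Fix $g^\perp$. Let $S$ be the set of $\xi$ for which $g\in\Omega_j\cap\Omega_{j'}$ and $|b_j-b_{j'}|\le\delta$. The event $\mathcal A_j\cap\mathcal A_{j'}$ forces $\xi\in S$ and confines $b$ to an interval of length $\delta$.

Let $l_0$ be the least positive integer with $16C_1\gamma^{l_0^2-l_0}\le d$. By (9), $l_0\le C\sqrt p$. Suppose that two points of $S$ are at distance $0<s\le s_0:=\gamma^{l_0}/(2C_1)$. Let $l\ge l_0$ be maximal with $2C_1s\le\gamma^l$.

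- If $l\ge k$, then (15) gives $ds\le2\delta+2\nu$.
- If $l<k$, then (15) and the maximality of $l$ give
$$ds\le2\delta+4\gamma^{l^2+1}\le2\delta+8C_1\gamma^{l^2-l}s\le2\delta+ds/2 .$$

In both cases $s\le4\delta/d$. So $S$ meets each interval of length $s_0$ in a set of diameter at most $4\delta/d$, and its Gaussian measure is at most $C\delta/(ds_0)$. By (9),
$$\mathbb P[\mathcal A_j\cap\mathcal A_{j'}]\le\delta^2\beta^{-p/2}e^{C\sqrt p}.\tag{17}$$

**Step 8: Second moment.** Suppose first that $T\ge2m(4k^2+1)$. Let $N=\lfloor\min\{T,\Pi\}/(2m)\rfloor$, and use the indices $4k^2<j\le4k^2+N$. They all satisfy $t_j\le\min\{T,\Pi\}$. By Cauchy–Schwarz,
$$\mathbb P\Big[\bigcup_j\mathcal A_j\Big]\ge\frac{\big(\sum_j\mathbb P[\mathcal A_j]\big)^2}{\sum_{j,j'}\mathbb P[\mathcal A_j\cap\mathcal A_{j'}]}.$$
Insert (10), (16) and (17). Undoing the conditioning on $K$ and on the first layer costs a constant factor, so
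$$\Delta_2(n,\nu,T)\ge c\Bigg(\frac1{T\delta}+\frac1{\Pi\delta}+\sum_{p\le Q_\nu}\frac{e^{C\sqrt p}}{\Lambda_p\beta^{p/2}}\Bigg)^{-1}.\tag{18}$$
By (A1), $\Pi\delta\ge\Lambda_{Q_\nu}\beta^{Q_\nu/2}e^{-C\sqrt{Q_\nu}}$. Hence (18) implies the lower bound in (1).

If $T<2m(4k^2+1)$, then $T\le CQ_\nu$, and it suffices to look at $t=1$. The variables $V_1(x)+V_1(y)$ and $Z_1$ are independent centered Gaussians. The first has variance in $[c,C]$ by (F3), and the second has variance at least $c\delta^2$ by (F4). So the first symbols differ with probability at least $c\delta$. This completes the proof of (1).

**The three regimes.** By (A1), $\Lambda_Q\beta^{Q/2}=e^{(1-\lambda/2+o(1))Q}$.

- If $\lambda>2$, then (1) gives part 1.
- If $\lambda=2$, then (1) gives $\Delta_2(n,\nu,\infty)=\nu^{o(1)}$. By (A2), there are arbitrarily large $Q$ with $\psi(Q)-Q\le-Q^{1/3}$. For each of them, (8) gives $\Delta_2(n,\nu,\infty)\le CQ^5e^{-Q^{1/3}}$ for all sufficiently small $\nu$. This proves part 2.
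- If $\lambda<2$, then the sum in (18) is bounded and $\Pi\delta\to\infty$. The assumption on $T$ gives $T\delta\ge c$, which proves part 3. ∎

### C.4 Proofs of Corollaries 1 and 2 and Proposition 1

*Corollary 1.* Let $E_n=\max_{Q\le Q_{1/n}}(Q-\psi(Q))$, where $Q_{1/n}=\lfloor\frac14\log n\rfloor$. By (1),
$$E_n-C\log\log n\le\log(1/\pi_n)\le E_n+C\sqrt{\log n}.$$
Every large integer is a value of $Q_{1/n}$, and $\Theta\ge1/2$. The two halves of (A2) now give the two inequalities for the limit superior. ∎

*Corollary 2.* A readout can change only if an output train changes. By (A3),
$$\mathbf W^{>D}(f)\le4n_2\,\mathbb E\,\Delta_2(n,\hat\nu,\infty),$$
where $n\hat\nu\sim\operatorname{Bin}(n,1/D)$ and $\Delta_2=0$ when $\hat\nu=0$. Since $\mathbb P[\hat\nu>D^{-1/2}]\le D^{-1/2}$, stability for all time gives $\varepsilon(D)\to0$. If $0<\alpha<\frac14-\frac1{2\lambda}$, then $\Delta_2\le C_\alpha\nu^\alpha$ for all $\nu$, and Jensen's inequality gives the rate.

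For part 2, choose $A\subseteq[T]$ uniformly at random. Two distinct trains have different products over $A$ with probability $1/2$. By (A3) and part 3 of Theorem 2, some fixed $A$ satisfies $\mathbb E_W\sum_S|S|\hat f(S)^2\ge c'n$. Since $|S|\le n$ and $\sum_S\hat f(S)^2=1$, we get $\mathbf W^{>c'n/2}(f)\ge c'/2$. ∎

*Proposition 1.* Take $J$ as in C.2 with $Q=Q_\nu$. Except with probability $C\nu$, at least $cn$ neurons are silent under both inputs. For output neuron $i$, define $b_i$, $P^{(i)}$ and $\eta_i$ as in Lemma 3. Let $F_i(b)$ be the spike count under the current $b+P^{(i)}$.

Fix $i<j$ and put $\eta=\eta_i+\eta_j$. By Lemma 1, $F_i$ is nondecreasing, and the counts of neuron $i$ under both inputs lie in $[F_i(b_i-\eta),F_i(b_i+\eta)]$. The same holds for $j$. The statement "$i$ has at least as many spikes as $j$" can therefore change only if
$$F_i(b_i+\eta)\ge F_j(b_j-\eta)\quad\text{and}\quad F_i(b_i-\eta)<F_j(b_j+\eta).$$
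Given $b_i+b_j$ and the weights from the other neurons, this confines $b_i-b_j$ to an interval of length at most $4\eta$. That variable is independent of the conditioning and has bounded density. Apply (7) and sum over the pairs $i<j$. ∎

### C.5 Proof of Theorem 3

Call a hidden layer *$(\mu,\alpha)$-tame* if there are integers $M_Q\le Ce^{\mu Q}$ such that the following hold with probability at least $1-C\nu^c$.

- (a) For both inputs and every $Q\ge1$, at most $Cne^{-\alpha Q}$ trains are not $M_Q$-settled.
- (b) At least $cn$ neurons are silent under both inputs.
- (c) At most $Cn\nu^c$ trains differ between the two inputs.

**From one neuron to a layer.** Given the earlier layers, the neurons of a layer are independent and identically distributed. To prove tameness, it therefore suffices to bound the three corresponding probabilities for one neuron, with an exponent $\alpha''>\alpha$ in (a).

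Indeed, (b) then follows from a Chernoff bound, and (c) from Markov's inequality with a smaller $c$. For (a), use Chernoff bounds when $Q\le(\log n)/(2\alpha)$. For larger $Q$, Markov's inequality gives a total failure probability of at most $C\sum_Qe^{-(\alpha''-\alpha)Q}\le Cn^{-c}\le C\nu^c$.

In particular, (6), (A1) and Theorem 1 show that the first layer is $(\mu,\alpha)$-tame for all $\mu>1$ and $0<\alpha<\lambda$.

**Induction step.** Suppose that a layer is $(\mu,\alpha)$-tame with $\alpha>2\mu$, and condition on a realization satisfying (a)–(c). For either input, let $J_Q$ be the set of trains that are not $M_Q$-settled. Split $J_Q$ according to the least $Q'>Q$ for which the train is $M_{Q'}$-settled. By (3),
$$\Gamma(J_Q)\le C\sum_{Q'>Q}\sqrt{Q'e^{-\alpha Q'}}\le C\sqrt Q\,e^{-\alpha Q/2}.\tag{19}$$
Apply Lemma 3 with $s=s'$ and $k=\lceil\alpha Q/(2\lambda)\rceil$. A neuron of the next layer is $(2k+2)\Lambda_{k+1}M_Q$-settled, except with probability
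$$CQ^4e^{-(\alpha/2-\mu)Q}.\tag{20}$$

Next choose $Q$ so that $e^{-\alpha Q}$ is comparable to the power of $\nu$ in (c), and add the differing trains to $J_Q$. The bound (19) still holds for both inputs. By Lemma 3, the two trains of the next neuron differ with probability at most (20), which is now $O(\nu^{c'})$ for some $c'>0$.

Finally, (3) and (19) with $Q=1$ show that the current from the coordinates not counted in (b) has bounded expected supremum under both inputs. The coordinates counted in (b) supply an independent Gaussian bias of variance at least $c$. So the next neuron is silent under both inputs with probability at least $c$.

By (A1), the next layer, if hidden, is therefore $(\mu',\alpha')$-tame whenever
$$\mu'>\mu+\frac\alpha{2\lambda},\qquad0<\alpha'<\frac\alpha2-\mu .$$
If it is the output layer, we have shown that $\Delta_L(n,\nu,\infty)\le C\nu^c$.

**The exponents.** Put $\mu_1=1$, $\alpha_1=\lambda$, and
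$$\mu_{l+1}=\mu_l+\frac{\alpha_l}{2\lambda},\qquad\alpha_{l+1}=\frac{\alpha_l}2-\mu_l .$$
By continuity, the induction reaches layer $L$ provided that $\alpha_1,\dots,\alpha_L>0$. As long as the earlier terms are positive, $\alpha_l\le2^{1-l}\lambda$ and $\mu_l\le2-2^{1-l}$. Hence
$$2^{l-1}\alpha_l\ge\lambda-\sum_{i=1}^{l-1}(2^{i+1}-2)=\lambda-(2^{l+1}-2l-2).$$
By hypothesis, this is positive for all $l\le L$. ∎
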